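# Worst-Case Regulation Mileage in Linearized Virtual Power Plants

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines how far one distributed energy resource (DER) can be forced to travel while a virtual power plant follows a single monotone ramp at the feeder head. The model has linearized power flows, hard voltage limits, convex operating regions and costs, and constant operating conditions. The optimal cost is assumed monotone along the ramp, and units are chosen so that the ramp size plus the cost change is at most one. For a tracking tolerance $E>0$ and a cost tolerance $\eta>0$, the worst-case number of full strokes lies between $\Phi-2$ and $\Phi+3$, where $\Phi$ is an explicit symmetric function of $\eta$ and $E$. If the tolerances vanish with $(\eta-E)\ln(\eta/E)\to0$, then $\Phi\sim(27\Lambda)^{-1/2}$, where $\Lambda$ is their logarithmic mean. A causal rule meets the upper bound on every network. The lower bound holds on a feeder without laterals, even if the ramp is known in advance. A schedule of participation factors attains the optimal order for all DERs at once.**

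Distribution systems, virtual power plants, regulation mileage, parametric optimization.

## I. Introduction

A generator that follows a ramp moves in one direction. So does every resource in a fleet that sits at one electrical node and is dispatched in merit order. Dall'Anese, Guggilam, Simonetto, Chen, and Dhople [1] showed how an entire feeder can act as a power plant. Their controller steers distributed energy resources (DERs) toward the cheapest dispatch that respects voltage limits and keeps the feeder-head power within a band around its setpoint. Their tracking guarantee takes the speed of the optimal trajectory as a given constant. This leaves a basic question: *when the feeder head ramps once, how many times must a DER behind it run up and down?*

The motion matters because it wears equipment and is invisible at the substation. We measure it in *strokes*, one stroke being the full range of the DER. Voltage limits can force an exactly optimal dispatch to make arbitrarily many strokes. We therefore let the controller spend the tracking band $E$, and a cost allowance $\eta$, on avoiding motion.

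For the linearized convex model of [1] under constant conditions, and for normalized ramps along which the optimal cost is monotone, we find the worst case to within five strokes. The upper bound mixes optimal dispatches at three neighboring turning points. The lower bound constructs a line feeder on which no dispatch improves on those mixtures. Thus a single line is already as bad as any meshed or multiphase linear model, up to five strokes.

Prior works compute the offer curve of a feeder by parametric programming [2], disaggregate regulation signals in merit order [3], and disaggregate within network-admissible nodal limits [4]. Their concern is cost and feasibility, and not the motion that the network forces.

In parametric optimization, exact solution paths can have exponentially many pieces [5], [6]. On the other hand, $O(\varepsilon^{-1/2})$ pieces suffice for accuracy $\varepsilon$ under suitable boundedness conditions [6]–[8], and this order is tight [8]. Relaxed feasibility for parametric right-hand sides is treated in [9]. The dependence of near-optimal decision variables on a parameter is studied in [10]. However, a path with many pieces need not be long, so lower bounds on the number of pieces do not bound motion. Compared to these works, we bound the motion itself, with two tolerances, up to an additive constant, and with extremal instances that are feeders.

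Several tools are borrowed. The causal rule is the play operator of hysteresis theory [11]. The participation-factor schedule adapts chord approximation of convex functions [7]. Chains of folding inequalities appear in [5], [12], [13], and the weights in Proposition 1 come from the sawtooth expansion of the parabola in [14].

Section II gives the model and Section III the results. Section IV contains two examples, and Section V concludes. All proofs are in the Appendix.

## II. Preliminaries

### A. Distribution-network Model

Let $\mathbf u$ collect the powers $(P_i,Q_i)\in\mathcal Y_i$ of the DERs. As in [1], the voltage magnitudes and the feeder-head power $P_0$ are affine functions of $\mathbf u$. Let $\mathcal K$ be the set of dispatches $\mathbf u\in\prod_i\mathcal Y_i$ for which all monitored voltages lie in $[V^{\min},V^{\max}]$. The *export* $S(\mathbf u)$ is $-P_0$, measured from its value at $\mathbf u=\mathbf 0$. The cost is $F(\mathbf u)=\sum_i f_i(P_i,Q_i)$.

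*Assumption 1.* The sets $\mathcal Y_i$ are convex and compact, the costs $f_i$ are convex and continuous, and $\mathcal K\ne\emptyset$. Only the setpoint varies with time. □

The lower bounds use a special case, called a *line feeder*. It is a path that starts at the substation, with every node monitored. Reactive injections are zero, and each DER has an interval of active powers. Flows obey the lossless LinDistFlow model [15]: the voltage rise across a line is its resistance times the net injection downstream of it. The export is then the sum of the DER outputs.

### B. Offer Curve

The *offer curve* of the feeder is

$$C(s):=\min\{F(\mathbf u):\mathbf u\in\mathcal K,\ S(\mathbf u)=s\}. \tag{1}$$

It is convex and lower semicontinuous on the compact interval $S(\mathcal K)$, and hence continuous. A minimizer in (1) is called an *optimal dispatch* for $s$.

## III. Mileage Behind the Feeder Head

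### A. Problem Formulation

Fix $\eta,E>0$. A dispatch is *admissible* for the setpoint $s$ if it belongs to

$$\mathcal A(s):=\{\mathbf u\in\mathcal K:\ |S(\mathbf u)-s|\le E,\ \ F(\mathbf u)\le C(s)+\eta\}. \tag{2}$$

This set is nonempty, convex, and compact.

*Assumption 2.* The setpoints $s^1,\dots,s^T$ form a monotone sequence in an interval $[s_-,s_+]\subseteq S(\mathcal K)$ on which $C$ is monotone, and

$$(s_+-s_-)+|C(s_+)-C(s_-)|\le1. \tag{3}$$ □

Condition (3) fixes the units in which $\eta$ and $E$ are expressed (see Remark 1).

Designate one DER whose active power is not fixed. Let $x(\mathbf u)\in[0,1]$ be that power, rescaled so that its range over $\mathcal Y_i$ is $[0,1]$. The *mileage* of a sequence $\mathbf u^k\in\mathcal A(s^k)$ is $\sum_{k\ge2}|x(\mathbf u^k)-x(\mathbf u^{k-1})|$.

We seek $\mathcal W(\eta,E)$, the supremum of the least achievable mileage over all feeders, designated DERs, and ramps that satisfy Assumptions 1 and 2.

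### B. Proposed Algorithms

The first rule moves the designated DER only when it must. It starts from any $x^0\in[0,1]$.

**Minimum-motion regulation**

**[S1]** On receiving $s^k$, compute the interval $\mathcal X^k:=x(\mathcal A(s^k))$.

**[S2]** Set $x^k=\operatorname{proj}_{\mathcal X^k}\{x^{k-1}\}$.

**[S3]** Dispatch any $\mathbf u^k\in\mathcal A(s^k)$ with $x(\mathbf u^k)=x^k$.

The second rule treats all DERs alike. It is stated for nondecreasing $C$; otherwise, replace $S$ by $-S$.

**Scheduled participation factors**

**[T1]** Offline, partition $[s_-,s_+]$ as in Appendix E, and compute an optimal dispatch at each knot. Let $\hat{\mathbf u}(\cdot)$ be their piecewise-affine interpolant.

**[T2]** On receiving $s^k$, dispatch $\hat{\mathbf u}(\max\{s_-,s^k-E\})$.

The slopes of $\hat{\mathbf u}$ are participation factors, which may be negative.

### C. Mileage Bounds

The first lemma shows that four consecutive nodes can fold the flow through them.

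*Lemma 1:* For $j=1,\dots,K$, let $0<\theta_j<1$ and $0<\sigma_j\theta_j\le1$, and define

$$g_j(\xi):=\max\Big\{\sigma_j(\theta_j-\xi),\ \frac{\xi-\theta_j}{1-\theta_j}\Big\}.$$

For any $W>0$, there is a line feeder with $4K$ nodes besides the substation and $2K+1$ DERs, the last of which has range $[0,W]$. There are also linear functions $\xi_0=S/W,\ \xi_1,\dots,\xi_K=x$ of the dispatch, where $x$ refers to the last DER, such that:

(a) every $\mathbf u\in\mathcal K$ satisfies $0\le\xi_j\le1$ for all $j$, and $\xi_j\ge g_j(\xi_{j-1})$ for $j\ge1$;

(b) for each value of $\xi_0\in[0,1]$, some $\mathbf u\in\mathcal K$ has $\xi_j=g_j(\xi_{j-1})$ for all $j\ge1$. □

Next, let $0=s_0<\dots<s_N$ with $N\ge2$, and let $C$ be any convex function that is affine on each $[s_{l-1},s_l]$. For $1\le j<N$, let $\ell_j$ be the affine function that agrees with $C$ at $s_{j-1}$ and $s_{j+1}$. Denote its slope by $\lambda_j$, and set $G_j:=\ell_j(s_j)-C(s_j)$. Let $Z$ be the piecewise-affine function that alternates between $0$ and $1$ at the knots, with $Z(s_N)=1$.

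*Lemma 2:* There is a line feeder with $2N-1$ DERs and affine costs whose export range is $[0,s_N]$ and whose offer curve is $C$. If $G_1\le\dots\le G_{N-1}$, its last DER satisfies

$$F(\mathbf u)\ge C(s_i)+\lambda_i\big(S(\mathbf u)-s_i\big)+G_i\,|x(\mathbf u)-Z(s_i)| \tag{4}$$

for all $\mathbf u\in\mathcal K$ and $1\le i<N$. □

To state the main result, define

$$\Phi(\eta,E):=\max_{N\in\{0,1,2,\dots\}}\Big\{N-2N^2|\eta-E|\coth\frac{|\ln(\eta/E)|}{2N}\Big\}. \tag{5}$$

The expression in braces is read as $0$ for $N=0$, and as $N-4\eta N^3$ for $\eta=E$.

*Theorem 1:* Let $\eta,E>0$.

(i) Under Assumptions 1 and 2, rule [S1]–[S3] has mileage at most $\Phi(\eta,E)+3$.

(ii) There are a line feeder with affine costs and a ramp, satisfying Assumptions 1 and 2, for which every admissible sequence has mileage at least $\Phi(\eta,E)-2$.

Consequently, $\Phi-2\le\mathcal W\le\Phi+3$. □

Let $\Lambda:=(\eta-E)/\ln(\eta/E)$ be the logarithmic mean, with $\Lambda=\eta$ if $\eta=E$. Set

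$$\kappa:=\tfrac13(\eta-E)\ln(\eta/E),\qquad \Psi:=\min\{\Lambda^{-1/2},\ |\eta-E|^{-1}\}.$$

*Corollary 1:* It holds that

$$\frac{\max\{1-\kappa,0\}^{3/2}}{\sqrt{27\Lambda}}-1\le\Phi\le\frac1{\sqrt{27\Lambda}},\qquad \frac{\Psi}{11}-1\le\Phi\le\frac{\Psi}{\sqrt{27}}. \tag{6}$$

If one tolerance is fixed at $a$ and the other tends to zero, $\Phi$ tends to a limit in $[\frac1{8a}-1,\frac1{8a}]$. □

The cost allowance and the tracking band are thus interchangeable in (5). Either one alone leaves mileage of order $1/a$. A second tolerance as small as a fixed power of $a$ reduces it to $O(\sqrt{\ln(1/a)/a})$.

Rule [S1]–[S3] protects one DER and may move the others freely. The optimal order can be attained for all of them together.

*Theorem 2:* Under Assumptions 1 and 2, rule [T1]–[T2] is admissible and uses at most $2\lceil\Psi\rceil-1$ pieces. Hence every DER has mileage at most $2\lceil\Psi\rceil-1$. □

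The feeder in Theorem 1(ii) has order $\Phi$ DERs or more. For equal tolerances, logarithmically many DERs already give about half of the worst case.

*Proposition 1:* Let $K\ge1$ and $\eta=E=4^{-K}/28$. There is a line feeder with $2K+1$ DERs, affine costs, and resistances within a factor of three of each other, together with a ramp satisfying Assumption 2, for which every admissible sequence has mileage at least $2^{K-1}=(112\eta)^{-1/2}$. □

*Remark 1 (units and longer signals).* Suppose that a ramp has size $W>0$ and cost change $\Gamma>0$ in physical units. For any $\theta\in(0,1)$, rescaling these to $\theta$ and $1-\theta$ gives the bound $\Phi((1-\theta)\eta/\Gamma,\theta E/W)+3$. Any finite sequence of feasible setpoints splits into such ramps at its reversals and where it crosses a minimizer of $C$. The proof of Theorem 1(i) also counts the move away from $x^0$, so the bounds for successive ramps add.

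*Remark 2 (exact optimization).* Problem (9) of [1] minimizes $F$ within the tracking band, and so spends the band on cost. Apply Lemma 2 to the interpolant of $2s^2$ on a uniform grid of $[0,1/2]$. At a setpoint $s_i+E$, every minimizer has $S=s_i$ and $F=C(s_i)$, so (4) gives $x=Z(s_i)$. For fixed $E<1/2$, its mileage therefore grows linearly with $N$, while the bounds in Theorems 1 and 2 do not depend on $N$. The algorithm of [1] tracks a regularized problem with softened voltage limits, to which these results do not directly apply.

## IV. Numerical Examples

### A. Test Case 1

Consider Lemma 1 with $K=W=1$, $\theta_1=1/4$, and $\sigma_1=4$. The nodes are $a,m,b,c$, in order from the substation, and the normalized resistances are $1,1,1,3/4$. Let $w$ denote the voltage rise caused by the DERs. The relevant limits are $P_a\ge3/8$, $w(m)\le1/8$, and $w(c)\ge0$. For $F=P_c$, an optimal dispatch interpolates the following rows.

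| Export | $P_a$ | $P_b$ | $P_c$ | $w(m)$ | $w(c)$ |
|---|---|---|---|---|---|
| 0 | 3/8 | −11/8 | 1 | −3/8 | 0 |
| 1/4 | 3/8 | −1/8 | 0 | 1/8 | 0 |
| 1 | 15/8 | −15/8 | 1 | 1/8 | 0 |

At first, DER $b$ raises the export and supports the voltage at $c$, so DER $c$ backs off. Once node $m$ reaches its upper limit, DER $a$ takes over and $b$ must retreat. DER $c$ then returns to support its own voltage.

### B. Test Case 2

The next table evaluates (5) and compares it with the logarithmic-mean formula.

| $\eta$ | $E$ | $\Phi$ | $(27\Lambda)^{-1/2}$ |
|---|---|---|---|
| $10^{-2}$ | $10^{-2}$ | 1.92 | 1.92 |
| $10^{-3}$ | $10^{-3}$ | 6.08 | 6.09 |
| $10^{-3}$ | $10^{-5}$ | 13.09 | 13.13 |
| $10^{-3}$ | $10^{-9}$ | 22.46 | 22.62 |
| $10^{-3}$ | $\to0$ | 125 | $\infty$ |

With both tolerances at $10^{-3}$, fewer than ten strokes always suffice. With the same cost allowance and nearly exact tracking, some feeders require more than 120.

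## V. Concluding Remarks

This paper determined, to within five strokes, the motion that a linearized convex feeder can force on one DER during a ramp with monotone optimal cost. The extremal feeders are adversarial: their costs are tuned, and their voltages touch both limits repeatedly. They show that the guarantee cannot be improved without further assumptions, and are not meant to describe typical feeders. The sharp constant for protecting all DERs simultaneously remains open, as do the cases of nonlinear power flows and soft voltage limits.

## Appendix

### A. Proof of Lemma 1

Scaling powers by $W$ and resistances by $1/W$ preserves voltages, so take $W=1$.

Let $c_0$ be the substation. Cell $j$ follows $c_{j-1}$ and consists of nodes $a_j,m_j,b_j,c_j$. The lines leading into these nodes have resistances $\alpha_j,1,\alpha_j,\omega_j$, where $\alpha_j,\omega_j>0$ solve

$$\frac{\alpha_j^2}{2\alpha_j+1}=\frac1{\sigma_j(1-\theta_j)},\qquad \omega_j=\frac{2\alpha_j+1}{\sigma_j}.$$

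In particular, $\alpha_j^2/\omega_j=1/(1-\theta_j)$. Place DERs at every $a_j$ and $b_j$, and at $c_K$.

Let $X_j$ be the total DER output at $c_j$ and beyond, and let $Y_j$ be the total at $b_j$ and beyond. Then $P_{a_j}=X_{j-1}-Y_j$, $P_{b_j}=Y_j-X_j$, $P_{c_K}=X_K$, and $S=X_0$. Let $w(\cdot)$ be the voltage rise caused by the DERs, and put $e_j:=w(c_j)$, so that $e_0=0$.

Drop the index $j$ on $\alpha,\omega,\theta$. Summing voltage rises across the cell gives

$$e_j=e_{j-1}+\alpha X_{j-1}+(1+\alpha)Y_j+\omega X_j. \tag{7}$$

Eliminating $Y_j$ yields

$$\begin{aligned}(1+\alpha)\,w(m_j)&=\alpha^2X_{j-1}-\omega X_j+\alpha e_{j-1}+e_j,\\ (1+\alpha)\,P_{a_j}&=(2\alpha+1)X_{j-1}+\omega X_j+e_{j-1}-e_j.\end{aligned} \tag{8}$$

Choose the voltage unit so that $V^{\max}-V^{\min}=B:=\max_j(\alpha_j+\omega_j)$; this amounts to a common scaling of the resistances. On a path, fixed injections can produce any voltage profile at $\mathbf u=\mathbf0$, because the profile determines the line flows. Choose them so that the voltage limits read

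$$w(a_j),\,w(c_j)\in[0,B],\qquad w(b_j)\in[-B,0],\qquad w(m_j)-\frac{\alpha^2\theta}{1+\alpha}\in[-B,0].$$

Impose $P_{a_j}\ge(2\alpha+1)\theta/(1+\alpha)$ and $0\le P_{c_K}\le1$. Take the remaining DER limits finite and wide enough to contain the dispatches constructed for (b) below. By (8), the upper limit at $m_j$ and the lower limit on $P_{a_j}$ are equivalent to

$$X_j-\frac{e_j}{\omega}\ge\max\Big\{\frac{X_{j-1}+e_{j-1}/\alpha-\theta}{1-\theta},\ \ \sigma_j\Big(\theta-X_{j-1}-\frac{e_{j-1}}{2\alpha+1}\Big)\Big\}. \tag{9}$$

Define $\xi_{j-1}:=X_{j-1}+e_{j-1}/(2\alpha_j+1)$ for $1\le j\le K$, and $\xi_K:=X_K$.

(a) On $\mathcal K$, every $e_j$ is nonnegative. The left side of (9) is therefore at most $\xi_j$. Since $1/\alpha\ge1/(2\alpha+1)$, the right side is at least $g_j(\xi_{j-1})\ge0$. Also, $\xi_0\ge0$ because $w(a_1)=\alpha_1X_0\ge0$. Finally, $g_j(\xi)\le1$ implies $\xi\le1$, so the bound $\xi_K\le1$ propagates back to $\xi_0$.

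(b) Set $X_j=g_j(X_{j-1})\in[0,1]$, and choose $Y_j$ in (7) so that every $e_j$ vanishes. Then (9) holds. Moreover, $w(a_j)=\alpha X_{j-1}$, $w(b_j)=-\omega X_j$, and $w(m_j)\ge-\omega$. The remaining voltage limits thus hold by the choice of $B$. ∎

### B. Proof of Lemma 2

Apply Lemma 1 with $K=N-1$, $W=s_N$, and

$$\theta_j=\frac{s_j-s_{j-1}}{s_N-s_{j-1}},\qquad \sigma_j\theta_j=\frac{s_{j+1}-s_j}{s_N-s_j}.$$

Put $t_j:=s_j+(s_N-s_j)\xi_j\in[s_j,s_N]$, so that $t_0=S$ and $Z(t_K)=x$. Lemma 1(a) becomes $t_j\ge\varphi_j(t_{j-1})$. Here $\varphi_j$ is the identity on $[s_j,s_N]$, and it is affine on $[s_{j-1},s_j]$ with $\varphi_j(s_{j-1})=s_{j+1}$. In particular, $\varphi_j(t)\ge\max\{t,s_j\}$.

Let $R_j:=C-\ell_j$. Both $R_j$ and $Z$ take equal values at $s_{j-1}$ and $s_{j+1}$. Hence $R_j\circ\varphi_j=R_j$ and $Z\circ\varphi_j=Z$ on $[s_{j-1},s_N]$. For $l\ge j$, we have $\lambda_j\le\lambda_l$, so $R_j$ increases by at least $G_l\ge0$ across $[s_l,s_{l+1}]$.

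Define

$$F:=C(t_K)+\sum_{j=1}^K\lambda_j(t_{j-1}-t_j).$$

Since $C$ is affine on $[s_K,s_N]$, this agrees on $\mathcal K$ with a sum of affine DER costs. For a real $\mu$, put $H_j:=R_j+\mu Z$. Telescoping and the invariance under $\varphi_j$ give

$$F+\mu x=C(t_0)+\mu Z(t_0)+\sum_{j=1}^K\big[H_j(t_j)-H_j(\varphi_j(t_{j-1}))\big]. \tag{10}$$

For $\mu=0$, all brackets are nonnegative, and they vanish at the dispatches of Lemma 1(b). The offer curve is therefore $C$.

Now assume that the $G_l$ are nondecreasing, and fix $i$. Take $\mu=G_i$ if $Z(s_i)=1$, and $\mu=-G_i$ otherwise. Then $\mu Z$ is nondecreasing on $[s_{i-1},s_i]$. On each $[s_l,s_{l+1}]$ with $l\ge i$, it falls by at most $G_i\le G_l$. Thus $H_j$ is nondecreasing on $[\max\{s_j,s_{i-1}\},s_N]$.

Since $t_j\ge\varphi_j(t_{j-1})\ge\max\{t_0,s_j\}$, all brackets in (10) are nonnegative whenever $t_0\ge s_{i-1}$. Checking the three knots shows that $C+\mu Z=\ell_i-G_i+\mu Z(s_i)$ on $[s_{i-1},s_{i+1}]$. Hence the affine function

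$$F-\ell_i(S)+G_i-\mu\,(Z(s_i)-x)$$

is nonnegative on the part of $\mathcal K$ where $s_{i-1}\le S\le s_{i+1}$.

This function vanishes at the dispatch of Lemma 1(b) with $S=s_i$. That dispatch is thus a local minimizer on the convex set $\mathcal K$, and so a global one. Since $\mu(Z(s_i)-x)=G_i|x-Z(s_i)|$, inequality (4) follows. ∎

### C. Proof of Theorem 1

Set $\tau(p):=(1-p)\eta+pE$ and $d:=(E-\eta)/2$. Let $\chi(\zeta):=d\coth(d\zeta)$, read as $1/\zeta$ if $d=0$. Then $\int_0^1dp/\tau(p)=1/\Lambda$, and the expression maximized in (5) is

$$N-4N^2\chi_N,\qquad \chi_N:=\chi\big(1/(N\Lambda)\big).$$

For $p<p'$ and $\zeta=\int_p^{p'}dq/\tau(q)$, we have $\tau(p')=\tau(p)\exp(2d\zeta)$ and $\tau(p')-\tau(p)=2d(p'-p)$. Consequently,

$$\frac{\tau(p')}{p'-p}=\chi(\zeta)+d,\qquad \frac{\tau(p)}{p'-p}=\chi(\zeta)-d. \tag{11}$$

For $d=0$, these identities are immediate.

*Part (i).* After replacing $S$ by $-S$ if necessary, $C$ is nondecreasing on $[s_-,s_+]$.

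Group the nonzero moves of $x^k$ into maximal runs of equal sign, and record the setpoint and output at the last move of each run. These setpoints are distinct, since the ramp is monotone and a repeated setpoint causes no move. List them as $s_0<\dots<s_L$, with outputs $\beta_0,\dots,\beta_L$. Peaks and troughs alternate. By [S2], $\beta_l=\min x(\mathcal A(s_l))$ at a peak, and $\beta_l=\max x(\mathcal A(s_l))$ at a trough.

The first run has length at most one. It therefore suffices to prove that $\sum_{l=1}^L|\beta_l-\beta_{l-1}|\le\Phi+2$.

Let $\mathbf u_l$ be an optimal dispatch for $s_l$. Define $\rho_l:=|x(\mathbf u_l)-\beta_l|$ and $D_l:=|x(\mathbf u_l)-x(\mathbf u_{l-1})|\le1$. The value $x(\mathbf u_l)$ is at least $\beta_l$ at a peak and at most $\beta_l$ at a trough. Hence

$$|\beta_l-\beta_{l-1}|=D_l-\rho_l-\rho_{l-1}. \tag{12}$$

Put $\mathbf v_l:=(s_l,C(s_l))$, and write $\mathbf v_l-\mathbf v_{l-1}=h_l(1-p_l,p_l)$. Convexity and (3) give $0\le p_1\le\dots\le p_L<1$ and $\sum_lh_l\le1$.

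Fix $0<l<L$, and consider convex combinations of $\mathbf u_{l-1},\mathbf u_l,\mathbf u_{l+1}$. Two facts will be used.

- If the same combination of $\mathbf v_{l-1},\mathbf v_l,\mathbf v_{l+1}$ equals $\mathbf v_l+\gamma(-E,\eta)$ with $0\le\gamma\le1$, the combined dispatch lies in $\mathcal A(s_l)$. This follows from convexity of $\mathcal K$ and $F$.
- A combination with no weight on $\mathbf u_l$ does not lie in $\mathcal A(s_l)$. Its output is strictly below $\beta_l$ at a peak, and strictly above $\beta_l$ at a trough.

Taking $\gamma=0$ shows that $p_{l+1}>p_l$. Define

$$\pi_l^-:=\frac{\tau(p_{l+1})}{h_l(p_{l+1}-p_l)},\qquad \pi_l^+:=\frac{\tau(p_l)}{h_{l+1}(p_{l+1}-p_l)}.$$

Substitution gives

$$\pi_l^-(\mathbf v_{l-1}-\mathbf v_l)+\pi_l^+(\mathbf v_{l+1}-\mathbf v_l)=(-E,\eta).$$

If $\pi_l^-+\pi_l^+\ge1$, normalizing these two weights would give an admissible combination with no weight on $\mathbf u_l$. Thus $(\pi_l^-,\,1-\pi_l^--\pi_l^+,\,\pi_l^+)$ are convex weights, and they give an admissible dispatch. Its output cannot pass $\beta_l$, so

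$$\rho_l\ge\pi_l^-D_l+\pi_l^+D_{l+1}. \tag{13}$$

Let $\zeta_l:=\int_{p_l}^{p_{l+1}}dq/\tau(q)$, so that $\sum_l\zeta_l\le1/\Lambda$. Sum (12), apply (13), and bound $D_1$ and $D_L$ by one. Using (11), we obtain

$$\begin{aligned}\sum_{l=1}^L|\beta_l-\beta_{l-1}|&\le2+\sum_{l=2}^{L-1}D_l\,(1-2\pi_l^--2\pi_{l-1}^+)\\&\le2+\sum_{l=2}^{L-1}\max\Big\{0,\ 1-2\,\frac{\chi(\zeta_l)+\chi(\zeta_{l-1})}{h_l}\Big\}.\end{aligned} \tag{14}$$

The function $\ln\chi$ is convex, because $(\ln\coth y)'=-2/\sinh 2y$ is increasing for $y>0$; the case $d=0$ is clear. Hence $\chi(\zeta)/h$ is jointly convex. It is also decreasing in each variable.

Suppose that exactly $N\ge1$ terms of the last sum in (14) are positive. Over those indices, the average of $h_l$ is at most $1/N$. The averages of $\zeta_l$ and of $\zeta_{l-1}$ are each at most $1/(N\Lambda)$. By Jensen's inequality, the sums of $\chi(\zeta_l)/h_l$ and of $\chi(\zeta_{l-1})/h_l$ are each at least $N^2\chi_N$. The last sum in (14) is thus at most $N-4N^2\chi_N\le\Phi$. If no term is positive, it equals $0\le\Phi$.

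*Part (ii).* There is nothing to prove if $\Phi\le2$. Otherwise, let $N\ge3$ attain the maximum in (5). Define $p_1<\dots<p_N$ in $(0,1)$ by

$$\int_0^{p_l}\frac{dq}{\tau(q)}=\frac{l-1/2}{N\Lambda}.$$

Let the graph of $C$ start at the origin and have successive edges $(1-p_l,p_l)/N$. Then $C$ is convex and increasing, and (3) holds with equality.

With $\bar p_i:=(p_i+p_{i+1})/2$, we have $\lambda_i=\bar p_i/(1-\bar p_i)$. Averaging the identities in (11) gives $p_{i+1}-p_i=\tau(\bar p_i)/\chi_N$. Therefore

$$G_i=\frac{p_{i+1}-p_i}{2N(1-\bar p_i)}=\frac{\eta+E\lambda_i}{2N\chi_N}.$$

This is increasing in $i$, so (4) holds for the feeder of Lemma 2. For $\mathbf u\in\mathcal A(s_i)$, it gives

$$|x(\mathbf u)-Z(s_i)|\le\frac{\eta+E\lambda_i}{G_i}=2N\chi_N.$$

Along the ramp $s_1,\dots,s_{N-1}$, the values $Z(s_i)$ alternate between $0$ and $1$. Every admissible sequence thus has mileage at least $(N-2)(1-4N\chi_N)\ge\Phi-2$. ∎

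### D. Proof of Corollary 1

For $y>0$,

$$\max\{1,1/y\}\le\coth y\le1/y+\min\{y/3,1\}.$$

The left inequality bounds the expression in (5) above by both $N-4\Lambda N^3$ and $N-2|\eta-E|N^2$. Their suprema over real $N\ge0$ are $(27\Lambda)^{-1/2}$ and $1/(8|\eta-E|)$. This proves the upper bounds in (6).

The right inequality gives two lower bounds on the same expression. The first is $(1-\kappa)N-4\Lambda N^3$, whose real maximum is $\max\{1-\kappa,0\}^{3/2}(27\Lambda)^{-1/2}$. The second is $N-4\Lambda N^3-2|\eta-E|N^2$, which is at least $5\Psi/54\ge\Psi/11$ at $N=\Psi/6$. Both have derivative at most one, so rounding $N$ down loses at most one.

For the last claim, only $N\le1/(2|\eta-E|)$ matters in (5). The limit is therefore $\max_N(N-2aN^2)$, and the same rounding argument applies. ∎

### E. Proof of Theorem 2

Parametrize the graph of $C$ by $t=s+C(s)$. By (3), $t$ ranges over an interval of length at most one. The cost is a convex function of $t$, with slope $p=\lambda/(1+\lambda)$ where $C$ has slope $\lambda$. Put $n:=\lceil\Psi\rceil$, and divide the range of $t$ into $n$ equal pieces.

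Let $\hat C$ be the chord interpolant of $C$ on the final partition. By convexity, $\hat{\mathbf u}(s)\in\mathcal K$, $S(\hat{\mathbf u}(s))=s$, and $F(\hat{\mathbf u}(s))\le\hat C(s)$. Admissibility is immediate if $s-E\le s_-$. Otherwise, we must show that $\hat C(s-E)\le C(s)+\eta$.

Suppose first that $\Psi=1/|\eta-E|$. On each piece, both export and cost then change by at most $\max\{\eta,E\}$. If $E\ge\eta$, the next knot after $s-E$ is at most $s$, so $\hat C(s-E)\le C(s)$. If $\eta\ge E$, then $\hat C(s-E)\le C(s-E)+\eta\le C(s)+\eta$.

Suppose instead that $\Psi=\Lambda^{-1/2}<1/|\eta-E|$. Divide $[0,1]$ into $n$ intervals, each with $\int dp/\tau(p)=1/(n\Lambda)$. Add a knot wherever the slope $p$ passes from one interval to the next. This gives at most $2n-1$ pieces.

On each slope interval, $\tau$ varies by a factor of at most $\exp(|\eta-E|/(n\Lambda))<3$. The interval therefore has length at most $3\tau_{\min}/(n\Lambda)$, where $\tau_{\min}$ is the minimum of $\tau$ on it. A convex function on an interval of length $h$, whose slopes vary by at most $\Delta$, lies within $h\Delta/4$ of its chord. At equal $t$, the gap between chord and graph is thus at most $3\tau_{\min}/(4n^2\Lambda)\le\tau_{\min}$.

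The desired inequality is clear if $s-E$ is a knot. Otherwise, write

$$\big(s-E,\ \hat C(s-E)\big)=\big(s'-\delta,\ C(s')+\delta\big),$$

where $s'$ is interior to the same piece. Let $\lambda$ be a subgradient of $C$ at $s'$. The gap bound gives $(1+\lambda)\delta\le\eta+\lambda E$. Since $C(s)\ge C(s')+\lambda(E-\delta)$, it follows that

$$\hat C(s-E)-C(s)\le(1+\lambda)\delta-\lambda E\le\eta.$$

A monotone ramp crosses each piece at most once. On one piece, each DER output is affine and stays within its range, so it makes at most one stroke. ∎

### F. Proof of Proposition 1

Apply Lemma 1 with $W=1/2$ and $g_j(\xi)=g(\xi):=|2\xi-1|$. The resistances are proportional to $1$, $1+\sqrt2$, and $3/2+\sqrt2<3$. Let $F:=\frac12\sum_{j=0}^K4^{-j}\xi_j$.

For $\mu\in\{-1,0,1\}$, define

$$U_K(\xi):=(1+\mu)\xi,\qquad U_{j-1}(\xi):=\xi+\tfrac14U_j(g(\xi)).$$

By induction, all slopes of every $U_j$ lie in $[0,2]$. Applying Lemma 1(a) from $j=K$ down to $j=1$ gives $2F+\mu4^{-K}x\ge U_0(2S)$, with equality at the dispatches of Lemma 1(b).

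For $\mu=0$, this shows that

$$2C(s)=\sum_{j=0}^K4^{-j}g^j(2s),$$

where $g^j$ is the $j$th iterate. Hence $C$ has slopes in $[0,2]$ and $C(1/2)-C(0)=1/2$, so (3) holds. For $\mu=\pm1$, it shows that

$$|x-g^K(2S)|\le2\cdot4^K\,(F-C(S)).$$

For $\mathbf u\in\mathcal A(s)$, we have $F-C(S)\le\eta+2E$. Since $g^K$ is $2^K$-Lipschitz,

$$|x(\mathbf u)-g^K(2s)|\le2\cdot4^K(\eta+2E)+2^{K+1}E\le7\cdot4^K\eta=\tfrac14.$$

At the setpoints $s=i\,2^{-K-1}$, $0\le i\le2^K$, the values $g^K(2s)$ alternate between $1$ and $0$. The mileage is therefore at least $2^{K-1}$. ∎
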